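# The Approximability of Eccentricity Metrics for k-Source Spanning Trees with Asymmetric Edge Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Three cost metrics of a spanning tree shared by $k$ sources are known to be minimizable in polynomial time: the sum of vertex eccentricities, the sum of source eccentricities, and the maximum eccentricity. We study how far this extends when the two directions of an edge have nonnegative lengths that may differ by a factor of $\beta$. For every fixed rational $\beta>1$, all three problems are NP-hard with two sources. When $k$ is part of the input and $\mathcal P\ne\mathcal{NP}$, the infimum of the ratios attainable in polynomial time is $1/(1-(\beta-1)(1-e^{-1/\beta}))$ for the first metric and $(3\beta+\sqrt{5\beta^2-4\beta})/(2\beta+2)$ for the third. For the second metric we determine its order of growth, $\Theta(\log\beta/\log\log\beta)$.

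## 1 Introduction

A multicast tree that serves several senders carries traffic over its links in both directions. The exact algorithms for building such a tree assume that a link has the same delay either way, although the two directions may differ in capacity and load. This paper examines what is lost when that assumption fails. We give each edge $\{u,v\}$ two lengths, $l(u,v)$ and $l(v,u)$, and call the lengths *$\beta$-bounded* if $l(u,v)\le\beta\,l(v,u)$ for all ordered pairs of adjacent vertices. Throughout, $\beta$ is a fixed rational number.

**Asymmetric k-Source Spanning Tree Problems**

**Instance:** A connected graph $G=(V,E)$ with two nonnegative rational lengths on each edge, and a set $S\subseteq V$ of $k$ sources.

**Goal:** Find a spanning tree $T$ minimizing $cost(T)$, where $d_T(s,v)$ is the length of the tree path traversed from $s$ to $v$.

For symmetric lengths, Connamacher and Proskurowski [2] completed the classification of the six metrics formed from sum and max. Three are $\mathcal{NP}$-hard [2, 3], and approximation algorithms for two of them appear in [1]. The other three, listed in Table 1 with the numbering of [2], are minimized by a shortest paths tree from a suitable point. For k-MEST this is shown in [8, 10], and for k-SVET and k-SSET in [2]. Faster algorithms are given in [4, 13].

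Applying these algorithms to the smaller length of each edge gives ratio $\beta$ for $\beta$-bounded lengths. We know of no better earlier guarantee and of no earlier inapproximability bound. The parameter $\beta$ has been used for the total weight of single-source multicast trees [11].

Table 1 gives our results. We say that a problem has *threshold* $\rho$ if, for every $\varepsilon>0$, ratio $\rho+\varepsilon$ is attainable in polynomial time and ratio $\rho-\varepsilon$ is $\mathcal{NP}$-hard. Define

$$\tau=(\beta-1)(1-e^{-1/\beta}),\qquad \rho_4=\frac1{1-\tau},\qquad \rho_6=\frac{3\beta+\sqrt{5\beta^2-4\beta}}{2\beta+2}.$$

| Problem | Cost Metric | $\beta$-Bounded, $\beta>1$ | Unrestricted Lengths |
|---|---|---|---|
| k-SVET | $cost_4=\sum_{v\in V}\max_{s\in S}d_T(s,v)$ | exactly $\rho_4$ | no constant |
| k-SSET | $cost_5=\sum_{s\in S}\max_{v\in V}d_T(s,v)$ | between $1+\tau$ and $\rho_4$; $\Theta(\frac{\log\beta}{\log\log\beta})$ as $\beta\to\infty$ | $\Theta(\frac{\log k}{\log\log k})$ |
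| k-MEST | $cost_6=\max_{s\in S,v\in V}d_T(s,v)$ | exactly $\rho_6$ | exactly $\frac{3+\sqrt5}2$ |

Table 1: Approximation Thresholds When $k$ Is Part of the Input

Both $\rho_4$ and $\rho_6$ equal 1 at $\beta=1$, so the theorems of [2, 8, 10] are the endpoints of these curves. As $\beta$ grows, the three problems separate: $\rho_4=\frac23\beta+O(1)$, the bounds for k-SSET grow slowly, and $\rho_6$ stays below $2.62$. Section 2 proves the lower bounds and Section 3 gives the algorithms.

We need a few definitions. It is convenient to normalize the costs as $c_4=cost_4/|V|$, $c_5=cost_5/k$ and $c_6=cost_6$. A *rooted instance* is a connected graph $H$ with lengths, a root $r$, a nonempty source set $S$, and a probability distribution $\mu$ on its vertices. In a spanning tree $T$ of $H$, the *root path* of $v$ is the path from $r$ to $v$. We write $in(v)=d_T(v,r)$ and $out(v)=d_T(r,v)$. The rooted costs are

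$$\begin{aligned}
F_4(T)&=\max_{s\in S}in(s)+\sum_v\mu(v)\,out(v),\\
F_5(T)&=\sum_v\mu(v)\,in(v)+\max_v out(v),\\
F_6(T)&=\max_{s\in S}in(s)+\max_v out(v).
\end{aligned}$$

A *zero edge* has length 0 in both directions. Such edges are only a convenience, since giving them length $\varepsilon/|V|$ changes each $c_i$ by at most $\varepsilon$.

## 2 The Lower Bounds

### 2.1 Rooted Instances and Switches

The first lemma shows that it suffices to prove gaps for the rooted costs.

**Lemma 2.1.** *Let $i\in\{4,5,6\}$ and $\varepsilon>0$. Given a rooted instance, let $N$ be a common denominator of the values of $\mu$ and let $\Lambda$ be the sum of all lengths. In time polynomial in the input size, $N$, $\Lambda$ and $1/\varepsilon$, we can construct an instance with $|\min c_i-\min F_i|\le\varepsilon$. It is $\beta$-bounded if $H$ is. It has $2|S|$ sources for $i\in\{4,6\}$ and $2N$ sources for $i=5$.*

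*Proof.* We first make $\mu$ uniform. For $i=5$, attach $N\mu(v)$ leaves to each $v$ by zero edges, let $S$ be the set of these leaves, and let $\mu$ be uniform on $S$. This does not change $F_5$. For $i=4$, attach $MN\mu(v)$ leaves in the same way and let $\mu$ be uniform on all vertices. The old vertices have total weight at most $|V(H)|/M$, so $F_4$ changes by at most $\varepsilon$ once $M\ge|V(H)|\Lambda/\varepsilon$.

Now take two copies of the graph, each with its sources, and join their roots by a zero edge. Using the same tree in both copies shows that $\min c_i\le\min F_i$. Conversely, every spanning tree consists of the new edge and spanning trees $T_1,T_2$ of the copies. Write $F_i(T_j)=a_j+b_j$, where $a_j$ is the $in$ term and $b_j$ is the $out$ term. Considering only pairs $(s,v)$ in different copies gives

$$c_i\ge\tfrac12\big[(a_1+b_2)+(a_2+b_1)\big]\ge\min F_i.\qquad\square$$

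Let $\Phi$ be a 3-CNF formula with $n$ variables and $m\ge1$ clauses. The *switch* for $\Phi$ is the following graph of zero edges.

- Its *chain* has vertices $p_0,\dots,p_n$ and, for each variable $x_j$, two literal vertices $x_j$ and $\neg x_j$, both adjacent to $p_{j-1}$ and $p_j$. We call $p_0$ the *inlet* and $p_n$ the *outlet*.
- Its *hub* is a vertex adjacent to all literal vertices.
- For each clause it has a *guard*, a vertex adjacent to the literals of that clause.

The chain is the variable gadget of [2, 3]. The next lemma is essentially the $\mathcal{NP}$-hardness of finding two disjoint connected subgraphs when one of them has only two terminals [12].

Suppose that a switch does not contain $r$ and that, apart from pendant edges at guards, it is joined to the rest of the graph by one edge at the inlet and one at the hub. In any spanning tree, the root path of each switch vertex uses exactly one of these two edges. This divides the switch into an *inlet side* and a *hub side*, and both $in$ and $out$ are constant on each side.

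**Lemma 2.2.** *If $\Phi$ is satisfiable, the switch has a spanning forest of two trees, one containing the inlet and the outlet, and the other containing the hub and all guards. If $\Phi$ is unsatisfiable, the switch is attached as above, and a spanning tree puts the outlet on the inlet side, then it puts some guard on the inlet side.*

*Proof.* Given a satisfying assignment, let the first tree be the path along the chain through the false literals. For the second, join the true literals to the hub and each guard to one of its true literals.

Now suppose that the outlet is on the inlet side and every guard is on the hub side. Then the hub is on the hub side as well. The root path of the outlet therefore runs along the chain and contains a literal of every variable. Make these literals false. The parent of each guard is a literal on the hub side, which is true. Hence $\Phi$ is satisfiable. $\square$

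Our constructions use two kinds of asymmetric edges. A *red edge of size $t$ from $u$ to $v$* has $l(u,v)=t$ and $l(v,u)=\beta t$. A *blue edge of size $t$ from $u$ to $v$* has $l(u,v)=\beta t$ and $l(v,u)=t$. A root path has *type* $(x,y)$ if it traverses its colored edges in their stated directions, its red sizes sum to $x$, and its blue sizes sum to $y$. We give its last vertex the same type. That vertex has

$$in=\beta x+y,\qquad out=x+\beta y.$$

**Theorem 2.3.** *For every $\beta>1$, 2-SVET, 2-SSET and 2-MEST are $\mathcal{NP}$-hard with $\beta$-bounded lengths.*

*Proof.* Take one switch, a blue edge of size 1 from $r$ to the inlet, and a red edge of size 1 from $r$ to the hub. Attach a leaf to each guard by an edge of length $\beta-1$ in both directions. The outlet is the only source. For $i=5$ concentrate $\mu$ on the outlet, and for $i=4$ spread it evenly over the $m$ leaves.

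In every tree the outlet has $in\ge1$ and each leaf has $out\ge\beta$. If $\Phi$ is satisfiable, Lemma 2.2 gives a tree with $F_i=1+\beta$. Otherwise, either the outlet has $in=\beta$ or some leaf has $out=2\beta-1$, so $F_i\ge1+\beta+(\beta-1)/m$. Apply Lemma 2.1 with $\varepsilon=(\beta-1)/(3m)$. $\square$

### 2.2 k-Source Sum of Vertex Eccentricities Spanning Tree (k-SVET)

For this metric we use a row of switches. At each one, a tree must either delay a source or delay a group of receivers. We weight the groups so that every compromise has the same cost.

**Theorem 2.4.** *For every $\beta>1$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate k-SVET with $\beta$-bounded lengths within $\rho_4-\varepsilon$, when $k$ is part of the input.*

*Proof.* Let $D=\beta^2-1$ and $\lambda=(\beta+1)\tau=D(1-e^{-1/\beta})$, so that $\int_0^\lambda\frac{\beta}{D-x}\,dx=1$. Fix a small rational $\delta>0$ and let $J=\lfloor\lambda/\delta\rfloor-1$. For $j=1,\dots,J$, put

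$$t_j=\frac{1+j\delta}{\beta}<\beta,\qquad \mu_j=\frac{\delta}{\beta-t_j}=\frac{\beta\delta}{D-j\delta}.$$

The integrand is increasing and $(J+1)\delta\le\lambda$. Hence $M=\sum_j\mu_j$ is at most 1, and it tends to 1 as $\delta\to0$. Consequently

$$b=\sum_j\mu_jt_j=\beta M-J\delta$$

tends to $\beta-\lambda$.

Take $J$ switches. For switch $j$, add a blue edge of size 1 from $r$ to the hub and a red edge of size $t_j$ from $r$ to the inlet. Thus $(in,out)$ equals $(1,\beta)$ on the hub side and $(1+j\delta,\,t_j)$ on the inlet side. The sources are the guards. Give outlet $j$ weight $\mu_j$ and put the remaining weight on $r$.

If $\Phi$ is satisfiable, Lemma 2.2 gives a tree with $F_4=1+b$.

If $\Phi$ is unsatisfiable, consider any tree. Let $j$ be the largest index whose outlet is on the inlet side, with $j=0$ if there is none. By Lemma 2.2, some source has $in\ge1+j\delta$. Every outlet $h$ has $out\ge t_h$, and each outlet $h>j$ contributes a further $\mu_h(\beta-t_h)=\delta$. Therefore

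$$F_4\ge1+j\delta+b+(J-j)\delta=1+b+J\delta.$$

As $\delta\to0$, the ratio of the two bounds tends to $(1+\beta)/(1+\beta-\lambda)=\rho_4$. Lemma 2.1 completes the proof. $\square$

Since $\rho_4\to\infty$ as $\beta\to\infty$, every constant ratio is $\mathcal{NP}$-hard for unrestricted lengths.

### 2.3 k-Source Sum of Source Eccentricities Spanning Tree (k-SSET)

Exchanging the two lengths of every edge turns $F_5$ into the case $S=V(H)$ of $F_4$. This lets us reuse the last construction.

**Corollary 2.5.** *For every $\beta>1$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate k-SSET with $\beta$-bounded lengths within $1+\tau-\varepsilon$, when $k$ is part of the input.*

*Proof.* In the graph of Theorem 2.4, attach a leaf to each guard by an edge of length $J\delta$ in both directions, and make every vertex a source. Vertices on inlet sides have $in\le1+J\delta$, so both bounds in that proof increase by $J\delta$. Their ratio now tends to $(1+\beta+\lambda)/(1+\beta)=1+\tau$. Exchange the lengths and apply Lemma 2.1. $\square$

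For large $\beta$ we connect switches in series. We use Håstad's theorem [5] in the following form: it is $\mathcal{NP}$-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least $m/9$ clauses.

**Theorem 2.6.** *Let $k$ be part of the input. If $g\ge7$ is an integer and $\beta\ge(9g^2)^{g+1}$, every ratio below $g/6$ is $\mathcal{NP}$-hard for k-SSET with $\beta$-bounded lengths. For unrestricted lengths, ratio $c\log k/\log\log k$ is $\mathcal{NP}$-hard for some constant $c>0$.*

*Proof.* Let $K=9g^2$. Take $g$ switches with inlets $u_j$, hubs $h_j$ and outlets $o_j$, and write $o_0=r$. Join $o_{j-1}$ to $h_j$ by a zero edge. Join $r$ to $u_j$ with $l(r,u_j)=1$ and $l(u_j,r)=K^{j+1}$.

Chain edges remain zero edges. For each literal vertex $x$ of switch $j$ and each guard $y$ adjacent to it, change the other lengths to

$$l(h_j,x)=l(x,y)=1,\qquad l(x,h_j)=l(y,x)=K^j.$$

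All lengths are $K^{g+1}$-bounded. Give each guard of switch $j$ weight $1/(gmK^j)$, and put the remaining weight on $r$.

If $\Phi$ is satisfiable, use the forest constructed in Lemma 2.2 in every switch, together with all edges outside the switches. Every vertex has $out\le3$, and each guard of switch $j$ has $in\le3K^j$. Hence $F_5\le6$.

Now let every assignment falsify at least $m/9$ clauses, and suppose that a tree has $F_5<g$. Since $K>g$, no root path goes from a literal to a hub or from a guard to a literal. Thus every guard is a leaf, and $h_j$ is a child of $o_{j-1}$. The root path of $o_j$ therefore enters chain $j$ either from $h_j$ or by the edge $ru_j$, and then stays in the chain.

In the first case $out(o_j)=out(o_{j-1})+1$. This cannot happen for every $j$, because $out(o_g)<g$. So for some $j$ the root path of $o_j$ starts with $ru_j$ and contains one literal of every variable. Make these literals false. At least $m/9$ guards of switch $j$ have all their neighbors on this path, and so have $in\ge K^{j+1}$. They contribute at least $K/(9g)=g$ to $F_5$, a contradiction.

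Lemma 2.1 now gives the first statement, with $k=2gmK^g$ sources. For the second, repeat the clauses so that $m$ is large, and take the largest $g$ with $(9g^2)^g\le m$. The construction has polynomial size and $m\le k\le2m^3$, so $g=\Theta(\log k/\log\log k)$. $\square$

### 2.4 k-Source Maximum Eccentricity Spanning Tree (k-MEST)

Both terms of $F_6$ are maxima, so the losses caused by different switches must accumulate along a single root path. The next lemma arranges this by following the subtractive Euclidean algorithm.

**Lemma 2.7.** *Fix positive rationals $A,B,P,Q$ with $PQ\le AB$. From $\Phi$ we can construct in polynomial time a rooted graph of red, blue and zero edges with the following properties.*

*(a) If $\Phi$ is satisfiable, some spanning tree is good, meaning that every root path has a type $(x,y)$ with $x\le A$ and $y\le B$.*

*(b) If $\Phi$ is unsatisfiable, every spanning tree is bad, meaning that some root path has a type $(x,y)$ with $x\ge A+P$ or $y\ge B+Q$.*

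*Proof.* By scaling, assume that $A,B,P,Q$ are integers. We maintain nonnegative integers $x,y,p,q$ and two rooted graphs $R$ and $L$, each with a distinguished vertex called its *tip*. They satisfy three conditions.

(i) If $\Phi$ is satisfiable, each of $R$ and $L$ has a good spanning tree in which the tip has type $(x,y)$.

(ii) If $\Phi$ is unsatisfiable, the tip has type $(x+p,0)$ in every spanning tree of $R$ that is not bad, and type $(0,y+q)$ in every spanning tree of $L$ that is not bad.

(iii) $x\le A$, $y\le B$, and $(P-p)(Q-q)\le(A-x)(B-y)$.

Initially all four integers are 0, and each graph is a zero edge from the root to the tip.

If $p\ge P$, attach a pendant red edge of size $A-x$ to the tip of $R$. By (i) and (ii), the result satisfies (a) and (b). If $q\ge Q$, attach a pendant blue edge of size $B-y$ to the tip of $L$ instead.

Otherwise all four factors in (iii) are positive, and either $Q-q\le B-y$ or $P-p\le A-x$. Exchanging the colors exchanges these cases, so assume the first. Put $t=A-x$ and $s=Q-q$.

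Form $L'$ from $L$ by adding a blue edge of size $s$ from the old tip to a new tip. Form $R'$ from a copy of $R$ and a copy of $L$, with their roots identified, by adding a new switch and the following edges:

- a red edge of size $t$ from the tip of $R$ to the hub;
- a blue edge of size $s$ from the tip of $L$ to the inlet;
- a pendant blue edge of size $B-y$ from each guard.

The tip of $R'$ is the outlet. We claim that $R'$ and $L'$ satisfy the conditions with the integers $(x,\,y+s,\,p+t,\,q)$. For $L'$, conditions (i) and (ii) are immediate.

For (i) in $R'$, combine the good trees of $R$ and $L$ with the forest of Lemma 2.2 and the new colored edges. The inlet side has type $(x,y+s)$, the hub side has type $(A,y)$, and the new leaves have type $(A,B)$.

For (ii), take a spanning tree of $R'$ that is not bad, and suppose that the outlet is on the inlet side. Then the inlet is a child of the tip of $L$, so the tree restricts to a spanning tree of $L$, which is not bad. Hence the inlet has type $(0,y+q+s)=(0,y+Q)$. By Lemma 2.2 some guard has this type too, and its leaf has type $(0,B+Q)$, a contradiction. So the outlet is on the hub side. The tree then restricts to a spanning tree of $R$, and the outlet has type $(x+p+t,0)$.

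For (iii), we have $y+s\le B$ and

$$(P-p-t)s\le t(B-y)-ts=t(B-y-s).$$

Each step increases $p+q$, so there are at most $P+Q$ steps. The final graph therefore contains a constant number of switches. $\square$

**Theorem 2.8.** *For every $\beta>1$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate k-MEST with $\beta$-bounded lengths within $\rho_6-\varepsilon$, when $k$ is part of the input.*

*Proof.* Fix positive rationals $A,B$ and a large integer $J$, and let $\delta=\beta B/J$. For each $P\in\{\delta,2\delta,\dots,\beta B\}$, let $H_P$ be the graph of Lemma 2.7 with $Q=AB/P$. Make all its vertices sources. For each vertex $v\ne r$ of $H_P$, add a new switch and the following edges:

- a zero edge from $v$ to the inlet;
- a red edge of size $A+P$ from $r$ to the hub;
- a pendant blue edge of size $B-P/\beta$ from each guard.

Of these new vertices, only the outlet is a source. Identify the roots of all the graphs. Finally, add a red edge of size $A$ from $r$ to a new source, and a red edge of size $A+\beta B$ from $r$ to a new non-source.

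If $\Phi$ is satisfiable, use good trees and the forests of Lemma 2.2. Every source has $in\le\beta A+B$. Every vertex has $out\le A+\beta B$, including the leaves at the new guards, for which $out=(A+P)+(\beta B-P)$. Thus $F_6\le(\beta+1)(A+B)$.

Suppose that $\Phi$ is unsatisfiable. For any spanning tree, put $X=\max_{s\in S}in(s)$ and $Y=\max_v out(v)$. The last two edges ensure that $X\ge\beta A$ and $Y\ge A+\beta B$. Define

$$f(P)=\beta A+2\beta B+(\beta-1)P+\frac{\beta AB}{P}.$$

If $X\ge\beta(A+\beta B)$, then $X+Y\ge(\beta+1)(A+\beta B)=f(\beta B)$.

Otherwise one of our values $P$ satisfies $\beta(A+P-\delta)\le X<\beta(A+P)$. No root path of a source can then start with a red edge of size $A+P$. So the tree restricts to a spanning tree of $H_P$, and every switch added to $H_P$ has its outlet on the inlet side.

The tree of $H_P$ is bad. Since $X<\beta(A+P)$, some vertex $v$ of $H_P$ must have a type with blue size at least $B+Q$, and so $out(v)\ge\beta(B+Q)$. Lemma 2.2, applied to the switch added at $v$, gives $Y\ge\beta(B+Q)+\beta B-P$. Hence $X+Y\ge f(P)-\beta\delta$.

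In both cases, the inequality of arithmetic and geometric means yields

$$F_6\ge\beta A+2\beta B+2\sqrt{\beta(\beta-1)AB}-\beta\delta.$$

Apart from $\beta\delta$, the right side is the value at $(\sqrt A,\sqrt B)$ of the quadratic form with matrix

$$\begin{pmatrix}\beta&\sqrt{\beta(\beta-1)}\\ \sqrt{\beta(\beta-1)}&2\beta\end{pmatrix}.$$

Its largest eigenvalue is $(\beta+1)\rho_6$ and has a positive eigenvector. Choose $(\sqrt A,\sqrt B)$ close to that eigenvector, and then choose $J$ large. The ratio of the two bounds is then arbitrarily close to $\rho_6$, and Lemma 2.1 applies. $\square$

Letting $\beta\to\infty$ shows that every ratio below $(3+\sqrt5)/2$ is $\mathcal{NP}$-hard for unrestricted lengths.

## 3 The Algorithms

Each algorithm chooses a root and combines several shortest paths trees at that root. We first show that polynomially many roots suffice.

### 3.1 A Sufficient Set of Roots

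A *point* is a vertex or a position inside an edge. The point at fraction $\theta$ of an edge divides both of its lengths in the proportion $\theta:1-\theta$. The next lemma extends the midpoint arguments of [2, 6] to asymmetric lengths.

**Lemma 3.1.** *Let $T$ be a tree with nonnegative integer lengths, and let $U$ be a nonempty set of vertices. There is a point $\chi$ such that, for every vertex $v$,*

$$\max_{u\in U}d_T(u,v)=\max_{u\in U}d_T(u,\chi)+d_T(\chi,v).$$

*Either $\chi$ is a vertex, or it lies in an edge whose two lengths have a sum $L>0$, at a fraction that is a multiple of $1/(2L)$.*

*Proof.* Fix a vertex $z$. For points $u,v$, put $\sigma(u,v)=d_T(u,v)+d_T(v,u)$ and $\phi(u)=d_T(u,z)-d_T(z,u)$. In a tree,

$$2d_T(u,v)=\sigma(u,v)+\phi(u)-\phi(v).$$

Choose $u_1,u_2\in U$, possibly equal, to maximize $M=\sigma(u_1,u_2)+\phi(u_1)+\phi(u_2)$. Comparison with the pairs $(u_1,u_1)$ and $(u_2,u_2)$ gives $|\phi(u_1)-\phi(u_2)|\le\sigma(u_1,u_2)$. So the $u_1u_2$-path has a point $\chi$ with $\sigma(u_j,\chi)+\phi(u_j)=M/2$ for $j=1,2$. Since $2\sigma(u_1,\chi)$ is an integer, $\chi$ can be taken in the stated form.

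For every vertex $v$, the point $\chi$ lies on the $u_jv$-path for some $j$. For $v\in U$, the maximality of $M$ then gives $\sigma(v,\chi)+\phi(v)\le M/2$. Hence both $u_1$ and $u_2$ maximize $d_T(u,\chi)$ over $U$. For arbitrary $v$, the same $u_jv$-path shows that the left side of the claimed identity is at least the right side. The triangle inequality gives the reverse. $\square$

**Lemma 3.2.** *For every fixed $\varepsilon\in(0,1)$, a polynomial-time algorithm with ratio $\alpha$ for $F_i$ yields one with ratio $(1+\varepsilon)\alpha$ for $cost_i$. The rooted instances used are $\beta$-bounded if $G$ is, and for $i=5$ they have $\mu$ uniform on $S$.*

*Proof.* Scale the lengths to integers, and let $L\ge1$ bound the sum of the two lengths of every edge. The candidate roots are the vertices and the points at fractions $(1+\varepsilon)^j/(2L)<1$, $j=0,1,\dots$, from either end of each edge. For each candidate, subdivide its edge if necessary and run the rooted algorithm, with $\mu$ uniform on $V$ for $i=4$ and on $S$ for $i=5$.

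Deleting a subdividing root of degree one, or suppressing one of degree two, gives a spanning tree of $G$ with $d_T(s,v)\le in(s)+out(v)$. Its cost $c_i$ is therefore at most the rooted cost. Return the best of these trees.

Let $T^*$ be optimal for $c_i$. Apply Lemma 3.1 with $U=S$ for $i\in\{4,6\}$, and with $U=V$ and reversed directions for $i=5$. When $T^*$ is rooted at the resulting point $\chi$, we have $F_i(T^*)=c_i(T^*)$. If $\chi$ is inside an edge, round its fraction from the nearer end up to the next candidate. Neither piece of the edge grows by more than a factor $1+\varepsilon$, so neither does $F_i(T^*)$. $\square$

From now on we work with a rooted instance. Write $d^-(v)=d_H(v,r)$ and $d^+(v)=d_H(r,v)$. Let $T^-$ and $T^+$ be shortest paths spanning trees realizing these distances.

Let $T_1,\dots,T_h$ be subtrees of $H$ containing $r$, the last of them spanning. Their *overlay* gives each vertex $v\ne r$ its parent in the first $T_j$ that contains $v$. As we follow parents, this index never increases, and while it stays equal to $j$ we ascend $T_j$. This proves the following.

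**Observation 3.3.** *The overlay is a spanning tree. The root path of a vertex of $T_j$ consists of descending paths of $T_1,\dots,T_j$, in this order, some of which may be empty.*

### 3.2 k-Source Sum of Vertex Eccentricities Spanning Tree (k-SVET)

The algorithm keeps $T^+$ for as long as returning along it is not much slower than necessary. Changing trees when a detour exceeds a threshold is an idea familiar from shallow-light trees [7].

**Theorem 3.4.** *For every $\beta>1$ and $\varepsilon>0$, k-SVET and k-SSET with $\beta$-bounded lengths can be approximated within $\rho_4+\varepsilon$ in polynomial time.*

*Proof.* As noted in Section 2.3, $F_5$ is a reversed special case of $F_4$. By Lemma 3.2, it suffices to attain ratio $\rho_4$ for $F_4$. Put $a=\max_{s\in S}d^-(s)$ and $b=\sum_v\mu(v)d^+(v)$. Every tree has $F_4\ge a+b$.

The *excess* $\xi(v)=d_{T^+}(v,r)-d^-(v)$ does not decrease along descending paths of $T^+$, by the triangle inequality. Let $U=\{v:d^-(v)\le a\}$, which contains $S$. For $P\ge0$, let $T_P$ be the overlay of the following three trees: the subtree of $T^+$ on $\{v:\xi(v)\le P\}$, the subtree of $T^-$ on $U$, and $T^+$.

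In $T_P$, the path from a vertex $w\in U$ to the root follows $T^-$ to the first vertex $u$ with $\xi(u)\le P$, and then follows $T^+$. Hence

$$in(w)\le d^-(w)+P,\qquad out(w)\le d^+(u)+\beta\big(d^-(w)-d^-(u)\big)\le\beta d^-(w).$$

For any vertex $v$, let $w$ be the last vertex of $U$ on its root path in $T^+$, and put

$$x_v=\xi(w),\qquad z_v=\beta d^-(w)-d^+(w)\ge0.$$

All vertices after $w$ on that path keep their parents from $T^+$. So $out(v)=d^+(v)$ if $x_v\le P$, and $out(v)\le d^+(v)+z_v$ otherwise. Define

$$\lambda=\min_{P\ge0}\Big(P+\sum_{v:\,x_v>P}\mu(v)z_v\Big).$$

The minimum is attained at the excess of some vertex. By trying these values of $P$, we find a tree with $F_4\le a+b+\lambda$. It remains to show that $\lambda\le\tau(a+b+\lambda)$, and we may assume $\lambda>0$.

Let $D=(\beta^2-1)a$. From $x_v\le\beta d^+(w)-d^-(w)$ we obtain

$$\beta z_v+x_v\le D,\qquad \beta x_v+z_v\le(\beta^2-1)d^+(v).\tag{1}$$

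Restrict the sums below to vertices with $\mu(v)z_v>0$. These have $x_v<D$, and taking $P$ to be the largest such $x_v$ shows that $\lambda<D$.

For every $P\ge0$ we have $\sum_{x_v>P}\mu(v)z_v\ge\lambda-P$. Thus every nonnegative, nondecreasing, continuously differentiable function $f$ on $[0,D)$ satisfies

$$\sum_v\mu(v)z_vf(x_v)\ \ge\ f(0)\lambda+\int_0^\lambda f'(P)(\lambda-P)\,dP\ =\ \int_0^\lambda f(P)\,dP.\tag{2}$$

Put $y=\ln\frac D{D-\lambda}$. First take $f(P)=\beta/(D-P)$. By (1), $z_vf(x_v)\le1$, so (2) gives $\beta y\le1$.

Next take $f(P)=1+\beta^2P/(D-P)$. By (1), $z_vf(x_v)\le z_v+\beta x_v\le(\beta^2-1)d^+(v)$, so (2) gives

$$(\beta^2-1)b\ge\beta^2Dy-(\beta^2-1)\lambda.$$

That is, $b+\lambda\ge\beta^2ay$. Since $\lambda=D(1-e^{-y})$, we conclude that

$$\frac{\lambda}{a+b+\lambda}\le\frac{(\beta^2-1)(1-e^{-y})}{1+\beta^2y}.$$

The derivative of the right side has the sign of $1-\beta^2(e^y-1-y)$. This is nonnegative for $0\le y\le1/\beta$, because $e^y-1-y\le y^2$ on $[0,1]$. So the right side is at most its value at $y=1/\beta$, which is $\tau$. $\square$

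### 3.3 k-Source Sum of Source Eccentricities Spanning Tree (k-SSET)

For $\kappa>0$, let $T^{(\kappa)}$ be a shortest paths spanning tree from $r$ in which a step from $u$ to $v$ has length $l(v,u)+\kappa\,l(u,v)$. Its root paths minimize $in+\kappa\,out$. Combining two lengths linearly is a standard device in bicriteria network design [9]. Here we use a different combination at each scale.

**Theorem 3.5.** *Let $g\ge2$ be the least integer with $g^g\ge\min(\beta,k)$, where $\beta=\infty$ for unrestricted lengths. Then k-SSET can be approximated within $23g$ in polynomial time.*

*Proof.* Let $\mu$ be uniform on the $k$ sources. Let $F^*$ be the optimal rooted cost, and write $in^*$ and $out^*$ for distances in an optimal tree. By trying 0 and polynomially many powers of 2, we may assume that we know $C$ with $F^*\le C\le2F^*$.

For $j=1,\dots,g$, let $T_j$ be the subtree of $T^{(g^j)}$ on the vertices with $in+g^j\,out\le2g^jC$. Return the overlay of $T_1,\dots,T_g,T^+$.

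A descending path of $T_j$ contributes at most $2g^jC$ to $in$ and at most $2C$ to $out$. A descending path of $T^+$ contributes at most $C$ to $out$. By Observation 3.3, every vertex has $out\le(2g+1)C$.

Every source $s$ has $out^*(s)\le C$ and $in^*(s)\le\min(\beta,k)\,C\le g^gC$. Let $j\ge1$ be least with $in^*(s)\le g^jC$. Then $s\in T_j$, and so

$$in(s)\le\sum_{h=1}^j2g^hC\le4g^jC\le4g\big(C+in^*(s)\big).$$

The average of this bound over the sources is at most $8gC$. Hence $F_5\le11gC\le22gF^*$, and Lemma 3.2 applies. $\square$

### 3.4 k-Source Maximum Eccentricity Spanning Tree (k-MEST)

**Theorem 3.6.** *For every $\beta>1$ and $\varepsilon>0$, k-MEST with $\beta$-bounded lengths can be approximated within $\rho_6+\varepsilon$ in polynomial time. For unrestricted lengths, ratio $(3+\sqrt5)/2+\varepsilon$ is attainable.*

*Proof.* Let $T_1$ be the union of the root paths of the sources in $T^{(\kappa)}$, for a constant $\kappa$ chosen below. Return the overlay of $T_1$ and $T^+$.

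Let an optimal rooted tree have $\max_{s\in S}in(s)=a$ and $\max_v out(v)=b$, and put $Z=a+\kappa b$. In our tree, every vertex $w$ of $T_1$ satisfies

$$z(w):=in(w)+\kappa\,out(w)\le Z.$$

Since the lengths are $\beta$-bounded,

$$in(w)\le\frac{\beta z(w)}{\beta+\kappa},\qquad out(w)\le\frac{\beta z(w)}{1+\kappa\beta},\qquad d^+(w)\ge\frac{z(w)}{\beta+\kappa}.$$

The last inequality holds because $z(w)$ is at most the value of $in+\kappa\,out$ on the root path of $w$ in $T^+$.

For any vertex $v$, let $w$ be the last vertex of $T_1$ on its root path in $T^+$. Then

$$out(v)=d^+(v)+out(w)-d^+(w)\le b+\Big(\frac{\beta}{1+\kappa\beta}-\frac1{\beta+\kappa}\Big)Z,$$

where we use that the coefficient of $Z$ is nonnegative. Adding the bound on $in$ gives

$$F_6\le\gamma a+(1+\kappa\gamma)b,\qquad\text{where}\quad\gamma=\frac{\beta-1}{\beta+\kappa}+\frac{\beta}{1+\kappa\beta}.$$

Take $\kappa=1-1/\rho_6$. The number $\nu=(\beta+1)\rho_6$ satisfies $\nu^2-3\beta\nu+\beta^2+\beta=0$, and therefore

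$$\gamma=\rho_6\Big(\frac{\beta-1}{\nu-1}+\frac{\beta}{\nu-\beta}\Big)=\rho_6,\qquad 1+\kappa\gamma=\rho_6.$$

Thus $F_6\le\rho_6(a+b)$.

For unrestricted lengths, the bounds $in(w)\le Z$ and $out(w)\le Z/\kappa$ give the same estimate with $\gamma=1+1/\kappa$. At $\kappa=(\sqrt5-1)/2$, both coefficients equal $(3+\sqrt5)/2$.

In either case, use a sufficiently close rational value of $\kappa$ and apply Lemma 3.2. $\square$

## 4 Conclusion

Unless $\mathcal P=\mathcal{NP}$, the exact algorithms for the three eccentricity metrics extend to no fixed amount of asymmetry, even with two sources. With $k$ part of the input, we have found the approximation thresholds of k-SVET and k-MEST for every rational $\beta>1$. For k-SSET our bounds agree to first order as $\beta\to1$ and up to a constant factor as $\beta\to\infty$, but we have not determined the exact threshold.

The tight lower bounds for k-SVET and k-MEST use a number of sources that grows with the input. The thresholds for a fixed number of sources may be smaller, and finding them remains open.

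## References

[1] Y. H. Chen, B. Y. Wu, and C. Y. Tang. Approximation algorithms for some k-source shortest paths spanning tree problems. *Networks*, 47(3):147–156, 2006.

[2] H. S. Connamacher and A. Proskurowski. The complexity of minimizing certain cost metrics for k-source spanning trees. *Discrete Applied Mathematics*, 131(1):113–127, 2003.

[3] A. M. Farley, P. Fragopoulou, D. W. Krumme, A. Proskurowski, and D. Richards. Multi-source spanning tree problems. *Journal of Interconnection Networks*, 1(1):61–71, 2000.

[4] P. Fragopoulou, S. D. Nikolopoulos, and L. Palios. Multi-source trees: Algorithms for minimizing eccentricity cost metrics. In *Proceedings of ISAAC*, 2005.

[5] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[6] R. Hassin and A. Tamir. On the minimum diameter spanning tree problem. *Information Processing Letters*, 53(2):109–111, 1995.

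[7] S. Khuller, B. Raghavachari, and N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 14(4):305–321, 1995.

[8] D. W. Krumme and P. Fragopoulou. Minimum eccentricity multicast trees. *Discrete Mathematics and Theoretical Computer Science*, 4:157–172, 2001.

[9] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *Journal of Algorithms*, 28(1):142–171, 1998.

[10] H. B. McMahan and A. Proskurowski. Multi-source spanning trees: Algorithms for minimizing source eccentricities. *Discrete Applied Mathematics*, 137(2):213–222, 2004.

[11] S. Ramanathan. Multicast tree generation in networks with asymmetric links. *IEEE/ACM Transactions on Networking*, 4(4):558–568, 1996.

[12] P. van 't Hof, D. Paulusma, and G. J. Woeginger. Partitioning graphs into connected parts. *Theoretical Computer Science*, 410:4834–4843, 2009.

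[13] B. Y. Wu. An improved algorithm for the k-source maximum eccentricity spanning trees. *Discrete Applied Mathematics*, 143:342–350, 2004.
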